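# GRADIENT FLOWS WITHOUT TRAJECTORIES: THE SHARP MODULUS OF CONTINUITY FOR POLYAK'S CONTINUOUS GRADIENT METHOD IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\omega$ be a concave modulus of continuity with $\int_0^1 ds/\omega(s)<\infty$. On an infinite-dimensional separable real Hilbert space, every function with Lipschitz gradient has arbitrarily small $C^{1,\omega}$ perturbations whose gradient flow has no nonconstant trajectory, from any point and on any time interval. Thus Osgood's condition describes exactly the moduli that guarantee existence of the continuous gradient method. Adding a center-Lipschitz condition does not restore existence. We also construct, on every infinite-dimensional real Banach space, a continuous vector field with no trajectory. This removes the separable quotient hypothesis from a theorem of Hájek and Johanis.

*Mathematics Subject Classification:* 34G20, 47J35, 65J15.
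*Keywords:* Gradient methods, gradient flow, Peano's theorem, Osgood condition, center-Lipschitz condition.

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator between real Banach spaces, and consider the equation

$$F(x)=0. \tag{1.1}$$

Polyak [12] studied its solution by one-step methods

$$x_{n+1}=x_n-aA(x_n), \qquad n=0,1,2,\dots \tag{1.2}$$

Letting the step size $a$ tend to zero leads formally to the continuous method

$$x'(t)=-A(x(t)). \tag{1.3}$$

In Hilbert space the basic choice is $A(x)=F'(x)^*F(x)$, the gradient of $f=\frac12\|F\|^2$. Then (1.3) is the gradient flow

$$x'(t)=-\nabla f(x(t)). \tag{1.4}$$

Polyak's theory of the discrete and continuous methods [11], [12] assumes a Lipschitz derivative. For the discrete methods, Argyros and George [2] replaced this assumption by the center-Lipschitz condition

$$\|F'(x)-F'(x_0)\|\le L_0\|x-x_0\|. \tag{1.5}$$

We ask how far the Lipschitz assumption can be weakened for the continuous methods.

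In finite dimensions continuity suffices for existence, by Peano's theorem. In infinite dimensions the standard existence theory for (1.4) uses convexity or compactness [1], or else a modulus of continuity $\omega$ for the gradient that satisfies Osgood's condition

$$\int_0^1\frac{ds}{\omega(s)}=\infty. \tag{1.6}$$

For general vector fields, Peano's theorem is known to fail. Initial value problems without a solution were found by Dieudonné [4] in $c_0$, by Yorke [14] in Hilbert space, and by Godunov [6] in every infinite-dimensional Banach space. It is harder to find an equation that has no solution for *any* initial value. Godunov [5] did this in Hilbert space. Shkarin [13] did it for every modulus violating (1.6), in spaces having an infinite-dimensional complemented subspace with an unconditional basis. Hájek and Johanis [7] obtained a continuous autonomous example in every space having an infinite-dimensional separable quotient.

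These theorems do not provide gradient fields, and they do not provide an equation without solutions in an arbitrary infinite-dimensional space. We settle both matters.

- In an infinite-dimensional separable Hilbert space, if the concave modulus $\omega$ violates (1.6), then functions without nonconstant gradient trajectories approximate every function with Lipschitz gradient in the $C^{1,\omega}$ norm (Theorem 2.1). The failure occurs even for equations that are arbitrarily close to $x=0$, satisfy (1.5), and are solved at a linear rate by the discrete gradient method (Corollary 2.9).
- In every infinite-dimensional Banach space there is a continuous $A$ for which (1.3) has no solution at all (Theorem 2.11).

The difficulty with a gradient field is that one group of variables cannot steer another without being steered in return. We use potentials for which this reaction changes only the lengths of certain blocks of coordinates. The directions of the blocks follow, up to a change of time, a gradient equation on a sphere that has no solution.

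Section 2 contains the theorems and their proofs, and Section 3 gives examples.

## 2. Nonexistence of Trajectories

All spaces are real, and $U(x,\rho)$ is the open ball with center $x$ and radius $\rho$. A *trajectory* is a $C^1$ solution on a nondegenerate interval. The letter $C$ denotes constants that may change from line to line.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. For $d>0$ and $0<r\le1$, concavity gives

$$\omega(s)\le(1+s/d)\,\omega(d),\qquad r\,\omega(s/r)\le\omega(s),\qquad \min\{s,1\}\le\omega(s)/\omega(1). \tag{2.1}$$

A map $h$ is *$\omega$-continuous* if $\|h(x)-h(y)\|\le C\omega(\|x-y\|)$. Bounded Lipschitz maps have this property. We write $C^{1,\omega}$ for the Banach space of $C^1$ maps $v$ with

$$\|v\|_\omega=\sup_x\|v(x)\|+\sup_x\|v'(x)\|+\sup_{x\ne y}\frac{\|v'(x)-v'(y)\|}{\omega(\|x-y\|)}<\infty .$$

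**Theorem 2.1.** *Assume that*

(i) *$H$ is an infinite-dimensional separable Hilbert space;*

(ii) *$f_0:H\to\mathbb R$ has a Lipschitz gradient;*

(iii) *$\omega$ is a modulus with $\int_0^1ds/\omega(s)<\infty$.*

*Then for every $\varepsilon>0$ there is $v:H\to\mathbb R$ with $\|v\|_\omega\le\varepsilon$ such that, for $f=f_0+v$, every trajectory of (1.4) is constant.*

The proof uses six lemmas. In all of them $\omega$ satisfies (iii), which implies $\omega(s)/s\to\infty$ as $s\to0$.

**Lemma 2.2.** (a) *There is a modulus $\omega_1$ satisfying* (iii) *such that $\omega_1(s)/\omega(s)\to0$ as $s\to0$.*

(b) *Let $\omega_1$ be any modulus with $\omega_1/\omega\to0$ at $0$. Suppose that $v_k\to0$ and $\nabla v_k\to0$ uniformly, and that the $\nabla v_k$ are $\omega_1$-continuous with a common constant. Then $\|v_k\|_\omega\to0$.*

*Proof.* Choose $r_k\downarrow0$ with $\int_0^{r_k}ds/\omega\le4^{-k}$, and put

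$$\omega_1(s)=\sum_{k\ge1}2^{-k}\min\{\omega(s),\,s\,\omega(r_k)/r_k\}.$$

This is a modulus, and $\omega_1/\omega\to0$ by dominated convergence. Since $\omega_1\ge2^{-k}\omega$ on $[r_k,\infty)$, it satisfies (iii).

For (b), use $\omega_1$-continuity when $\|x-y\|\le\delta$ and uniform convergence when $\|x-y\|>\delta$. Then let $\delta\to0$. □

We first exclude solutions that start in a ball.

**Lemma 2.3.** *Let $\tau>0$ and $M\ge1$. There is $k\in C^{1,\omega}(\mathbb R\times\ell_2)$, vanishing for $t\notin(0,\tau)$ and for $\|\zeta\|\ge3$, with the following property. For every continuous $m:[0,\tau]\to[1/M,M]$, the problem*

$$\zeta'=m(t)\nabla_\zeta k(t,\zeta),\qquad \|\zeta(0)\|\le1, \tag{2.2}$$

*has no solution on $[0,\tau]$.*

*Proof.* Put $\phi(\zeta)=\int_0^{\|\zeta\|}\omega(s)\,ds$, so that $\nabla\phi(\zeta)=\omega(\|\zeta\|)\zeta/\|\zeta\|$. If $0<\|\zeta\|\le\|\tilde\zeta\|$ and $d=\|\zeta-\tilde\zeta\|$, then

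$$\|\nabla\phi(\zeta)-\nabla\phi(\tilde\zeta)\|\le\omega(d)+2\omega(\|\zeta\|)\min\{1,d/\|\zeta\|\}\le3\omega(d).$$

Let $Q_n$ be the projection that deletes the first $n$ coordinates. Choose times

$$\tau=t_0>s_1>t_1>s_2>t_2>\cdots$$

converging to $\tau/2$. We use nonnegative smooth functions $\alpha_n,\beta_n$ of $t$, none identically zero.

- The function $\alpha_0$ is supported in $(0,\tau/2)$, and $\int\alpha_0>M\int_0^1ds/\omega$.
- For $n\ge1$, the function $\alpha_n$ is supported in $(t_n,s_n)$. Having chosen it, fix $R_n>0$ with $\int_0^{R_n}ds/\omega\le M^{-1}\int\alpha_n$.
- For $n\ge1$, the function $\beta_n$ is supported in $(s_n,t_{n-1})$, and $M\int\beta_n\le2^{-n}R_n$.

For $n\ge1$ we take these functions so small that their $C^2$ norms are at most $2^{-n}$ and

$$M\sum_{n\ge1}\Big(\omega(1)\int\alpha_n+\int\beta_n\Big)<1. \tag{2.3}$$

Let $\psi$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define

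$$k(t,\zeta)=\psi(\|\zeta\|)\Big[-\alpha_0(t)\phi(\zeta)+\sum_{n\ge1}\big(\alpha_n(t)\phi(Q_n\zeta)+\beta_n(t)\zeta_n\big)\Big].$$

After multiplication by the cutoff, the series converges in $C^{1,\omega}$.

Suppose that $\zeta$ solves (2.2). On $[0,\tau/2]$ its norm is nonincreasing, and $\|\zeta\|'=-m\alpha_0\,\omega(\|\zeta\|)$ while $\zeta\ne0$. Hence $\zeta(\tau/2)=0$. By (2.3), the solution stays in the unit ball afterwards.

The first $n$ coordinates do not move on $[\tau/2,s_n]$, so $\zeta=Q_n\zeta$ there. Moreover $\zeta_{n+1}(t_n)=\int m\beta_{n+1}>0$, so $\zeta(t_n)\neq0$. On $[t_n,s_n]$ the solution therefore moves radially outward, with $\|\zeta\|'=m\alpha_n\omega(\|\zeta\|)$. It follows that $\|\zeta(s_n)\|\ge R_n$.

On $[s_n,t_{n-1}]$ the solution moves by at most $2^{-n}R_n$. Thus the unit vectors $w_n=\zeta(s_n)/\|\zeta(s_n)\|$ satisfy $\|w_n-w_{n-1}\|\le2^{1-n}$, and they converge to a unit vector. But $w_n=Q_nw_n$, so every coordinate of the limit is zero. This is a contradiction. □

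Next we cover a sphere by two hemispheres. Solutions will be excluded forward in time from one, and backward in time from the other. Let $E=\mathbb R\oplus\ell_2$, with unit sphere $S$.

**Lemma 2.4.** *Let $J$ be a nondegenerate compact interval and $M\ge1$. There is a $C^1$ function $\kappa(t,z)$ on $\mathbb R\times(E\setminus\{0\})$ such that:*

(a) *$\kappa$ is positively homogeneous of degree $0$ in $z$, and vanishes for $t\notin\operatorname{int}J$;*

(b) *$\kappa$, $\partial_t\kappa$ and $\nabla_z\kappa$ are bounded and $\omega$-continuous on $\mathbb R\times S$;*

(c) *for all continuous $a:J\to\mathbb R$ and $m:J\to[1/M,M]$, the equation*

$$z'=a(t)z+m(t)\|z\|^2\nabla_z\kappa(t,z)$$

*has no solution $z:J\to E\setminus\{0\}$.*

*Proof.* For $z=(x,y)\in E$ consider the stereographic coordinates

$$\zeta^\pm(z)=\frac{y}{\|z\|\pm x}.$$

We have $1+\|\zeta^\pm\|^2=2\|z\|/(\|z\|\pm x)$, so $\|\zeta^\pm\|\le1$ when $\pm x\ge0$. Their derivatives $D^\pm$ satisfy

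$$D^\pm z=0,\qquad \|z\|^2D^\pm(D^\pm)^*=\tfrac14(1+\|\zeta^\pm\|^2)^2\,I. \tag{2.4}$$

The first identity is homogeneity. For the second, put $b=\|z\|\pm x$. Then

$$(D^\pm)^*w=b^{-1}(0,w)-b^{-2}\langle y,w\rangle\nabla b,\qquad \nabla b=\frac{(\pm b,y)}{\|z\|},\qquad\|\nabla b\|^2=\frac{2b}{\|z\|},$$

which gives $\|(D^\pm)^*w\|=\|w\|/b$.

Write $J=[q-\tau,q+\tau]$, take $k$ from Lemma 2.3 with $25M$ in place of $M$, and set

$$\kappa(t,z)=k(t-q,\zeta^+(z))-k(q-t,\zeta^-(z)).$$

Each term is extended by zero to the ray where its coordinate is undefined. Property (a) is clear. The first two derivatives of $\zeta^\pm$ are bounded where $\frac12\le\|z\|\le2$ and $\|\zeta^\pm\|\le4$, and this gives (b).

Suppose that $z=(x,y)$ is a solution as in (c). If $x(q)\ge0$, put $\zeta(s)=\zeta^+(z(q+s))$. Otherwise put $\zeta(s)=\zeta^-(z(q-s))$. In both cases $\|\zeta(0)\|\le1$, and (2.4) yields

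$$\zeta'=\tfrac14(1+\|\zeta\|^2)^2\,m(q\pm s)\,\nabla_\zeta k(s,\zeta).$$

Since $k$ vanishes for $\|\zeta\|\ge3$, we have $\|\zeta\|\le3$, and $\zeta$ is defined on all of $[0,\tau]$. The scalar factor lies in $[1/(4M),25M]$, contrary to Lemma 2.3. □

The main step is to exclude all initial values with an arbitrarily small potential. Let $Z=\ell_2(E)$, the Hilbert space of square-summable sequences $z=(z_n)$ of *blocks* $z_n\in E$.

**Lemma 2.5.** *Let $J$ be a nondegenerate compact interval, $M\ge1$ and $\varepsilon>0$. There is $u:\mathbb R\times Z\to\mathbb R$ with $\|u\|_\omega\le\varepsilon$ such that, for all continuous $a:J\to\mathbb R$ and $m:J\to[1/M,M]$, the equation*

$$z'=a(t)z+m(t)\nabla_zu(t,z) \tag{2.5}$$

*has no solution on $J$.*

*Proof.* **Step 1: the potential.** Take $\omega_1$ from Lemma 2.2(a). Fix a nondegenerate compact interval $J'$, and take $\kappa$ from Lemma 2.4 for $J'$, the constant $2M$ and the modulus $\omega_1$.

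Write $z_n=\rho_n\sigma_n$ with $\rho_n\ge0$ and $\sigma_n\in S$, where $\sigma_n$ is arbitrary if $z_n=0$. Put

$$T_n=\sum_{i\ge n}\rho_i^2,\qquad p_n=e^{-T_{n+1}}-e^{-T_n},\qquad \Phi(t,z)=\sum_{n\ge1}p_n\,\kappa(t,\sigma_n).$$

Let $\Phi_n(t,z)=\Phi(t,z_1,\dots,z_{n-1},0,0,\dots)$. Since $\sum p_n\le1$, all these functions are bounded by $\sup|\kappa|$. We claim that $\Phi\in C^{1,\omega_1}$, with

$$\begin{aligned}\partial_t\Phi&=\sum_nD_n^2\,\partial_t\kappa(t,\sigma_n),\\ \nabla_{z_n}\Phi&=A_n\nabla_z\kappa(t,\sigma_n)+2B_n\big(\kappa(t,\sigma_n)-\Phi_n(t,z)\big)\sigma_n.\end{aligned} \tag{2.6}$$

Here $A_n=p_n/\rho_n$ (zero if $\rho_n=0$), $B_n=\rho_ne^{-T_n}$ and $D_n=\sqrt{p_n}$.

**Step 2: regularity.** Each of the sequences $(A_n)$, $(B_n)$, $(D_n)$ has the form

$$G_n=q(\rho_n)e^{-cT_{n+1}},$$

where $c\in\{\frac12,1\}$, the function $q$ is Lipschitz, and $0\le q(\rho)\le\min\{\rho,1\}$. Since $\min\{\rho^2,1\}\le3(1-e^{-\rho^2/2})$, a telescoping sum gives

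$$\sum_nq(\rho_n)^2e^{-T_{n+1}/2}\le3. \tag{2.7}$$

If $(\rho_n)$ moves along a segment with velocity $\delta\in\ell_2$, then

$$|G_n'|\le C|\delta_n|+2q(\rho_n)\sqrt{T_{n+1}}\,e^{-T_{n+1}/2}\|\delta\|.$$

By (2.7) and the inequality $Te^{-T}\le e^{-T/2}$, the map $G:Z\to\ell_2$ is bounded and Lipschitz.

Now let $h$ be a bounded $\omega_1$-continuous map on $\mathbb R\times S$, with values in $\mathbb R$ or $E$. Take $(t,z)$ and $(\tilde t,\tilde z)$ at distance $d>0$, and put $d_n=\|z_n-\tilde z_n\|$. When $\rho_n>0$ we have $\|\sigma_n-\tilde\sigma_n\|\le2d_n/\rho_n$. Using (2.1) and $G_n\le\rho_n$, we obtain

$$G_n(z)\,\|h(t,\sigma_n)-h(\tilde t,\tilde\sigma_n)\|\le C\big(G_n(z)+d_n/d\big)\,\omega_1(d).$$

The right side has $\ell_2$ norm at most $C\omega_1(d)$. Since $G$ is bounded and Lipschitz, we conclude that

$$(t,z)\mapsto\big(G_n(z)\,h(t,\sigma_n)\big)_n\quad\text{is bounded and $\omega_1$-continuous in the $\ell_2$ norm.} \tag{2.8}$$

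The function $(1-e^{-\|w\|^2})\kappa(t,w)$, extended by zero at $w=0$, is $C^1$. Hence each $\Phi_N$ is $C^1$. Differentiating this finite sum shows that its gradient is the field (2.6) evaluated at the truncated point. That field is bounded, so the $\Phi_N$ have a common Lipschitz constant. Together with (2.8), this shows that the field (2.6) is $\omega_1$-continuous. Finally $\Phi_N\to\Phi$ pointwise. Passing to the limit in the integral of $\nabla\Phi_N$ along a segment proves the claim.

For $0<r\le1$ put $\Phi^r(t,z)=r^2\Phi(t,z/r)$. By (2.1), the gradients of these functions are $\omega_1$-continuous with a common constant. Lemma 2.2(b) gives

$$\|\Phi^r\|_\omega\to0\qquad(r\to0). \tag{2.9}$$

**Step 3: solutions have finitely many nonzero blocks.** Let $z$ solve (2.5) on $J'$ with $u=\Phi^r$. By (2.6), $\|z_n'\|\le C\|z_n\|$. Each block therefore vanishes either identically or nowhere on $J'$. A block that vanishes nowhere satisfies

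$$z_n'=a_n(t)z_n+m(t)\lambda_n(t)\|z_n\|^2\nabla_z\kappa(t,z_n).$$

Here $a_n$ is continuous, and $\lambda_n$ is the value of $p_n/\rho_n^2$ at $z(t)/r$, so that

$$e^{-T_n(z(t))/r^2}\le\lambda_n(t)\le1.$$

The set $z(J')$ is compact, so $T_n(z(t))\to0$ uniformly on $J'$. For large $n$ we get $m\lambda_n\in[1/(2M),M]$. Lemma 2.4(c) then forces $z_n\equiv0$ on $J'$.

**Step 4: conclusion.** Divide $J$ into three consecutive intervals $J_1,J_2,J_3$. Let $u_1$ and $u_3$ be the functions $\Phi^r$ constructed for $J_1$ and $J_3$. Choose $c\in Z$ with all blocks nonzero, and a smooth $\beta\ge0$, not identically zero, supported inside $J_2$. Set

$$u(t,z)=u_1(t,z)+\beta(t)\arctan\langle c,z\rangle+u_3(t,z).$$

By (2.9), $\|u\|_\omega\le\varepsilon$ when $r$ and $\beta$ are small enough.

Suppose that (2.5) has a solution on $J$. By Step 3, it has only finitely many nonzero blocks at both ends of $J_2$. On $J_2$ the equation is $z'=a(t)z+\mu(t)c$, with $\mu\ge0$ and $\mu\not\equiv0$. So the value at the right end is a multiple of the value at the left end plus a positive multiple of $c$. This is impossible. □

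To insert these potentials into a given function, we need its gradient to be radial in all but finitely many directions. Fix an orthonormal basis of $H$. Let $H_N$ be the span of its first $N$ vectors, and let $Q_N$ be the orthogonal projection onto $H_N^\perp$.

Call a $C^1$ function $g$ *axial* if every point has a neighborhood on which, for some $N$,

$$\nabla g(x)\in\mathbb Rx+H_N .$$

For $c\in\bigcup_NH_N$, the function $\|x-c\|^2$ is axial. Products, locally finite sums and smooth scalar functions of axial functions are axial.

**Lemma 2.6.** *Let $g:H\to\mathbb R$ be axial with Lipschitz gradient, and let $O$ be a nonempty open set on which $\nabla g\ne0$. There are functions $v_i$, $i\ge1$, each vanishing outside a closed ball at positive distance from $H\setminus O$, such that*

$$\|v_i\|_\omega\le2^{-i},\qquad\|\nabla v_i(x)\|\le2^{-i-1}\|\nabla g(x)\|\quad(x\in H). \tag{2.10}$$

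*Moreover, for every choice of $\varepsilon_i\in(0,1]$, no trajectory of (1.4) with $f=g+\sum_i\varepsilon_iv_i$ meets $O$.*

*Proof.* Let $(J_j,M_j)$ list all pairs consisting of a nondegenerate compact interval with rational ends and a positive integer, each pair infinitely often. Split the basis into infinitely many infinite sets. Identify their closed spans $Z_j$ isometrically with $Z$, and let $\pi_j$ be the orthogonal projections onto them. Take $u_j$ from Lemma 2.5 for $J_j$, $M_j$ and $\varepsilon=2^{-j}$. The function

$$u(x)=\sum_ju_j(g(x),\pi_jx)$$

is bounded and $C^1$. Its gradient is bounded and $\omega$-continuous on bounded sets.

Cover $O$ by balls $U(c_i,r_i)$ such that $c_i\in\bigcup_NH_N$, $U(c_i,3r_i)\subset O$, and $\|\nabla g\|$ is bounded away from zero on $U(c_i,3r_i)$. Let $b_i:H\to[0,1]$ be a smooth function of $\|x-c_i\|^2$, equal to $1$ on $U(c_i,r_i)$ and to $0$ outside $U(c_i,2r_i)$. The axial functions

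$$\theta_i=b_i\prod_{l<i}(1-b_l)$$

form a locally finite partition of unity on $O$, and $\theta_iu\in C^{1,\omega}$. Put $v_i=\delta_i\theta_iu$, with $\delta_i>0$ small enough for (2.10).

Then $f=g+\theta u$, where $\theta=\sum\varepsilon_i\delta_i\theta_i$ is positive and axial on $O$. Thus

$$\nabla f=w+\theta\sum_j\nabla_zu_j(g(x),\pi_jx),\qquad w=\Big(1+\theta\sum_j\partial_tu_j\Big)\nabla g+u\nabla\theta .$$

Locally on $O$ we have $w(x)\in\mathbb Rx+H_N$.

Suppose that a trajectory meets $O$. Reverse time, so that $x'(s)=\nabla f(x(s))$. Restrict to a compact interval on which $x(s)\in O$, one value of $N$ works, and $Q_Nx(s)$ vanishes either identically or nowhere. In both cases $Q_Nw(x(s))$ equals $Q_Nx(s)$ times a continuous scalar function.

By (2.10), the function $t(s)=g(x(s))$ satisfies

$$t'=\langle\nabla g,\nabla f\rangle\ge\tfrac12\|\nabla g\|^2>0.$$

Use $t$ as the time variable. All but finitely many $Z_j$ are orthogonal to $H_N$. For these $j$, the curve $z=\pi_jx$ satisfies

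$$\frac{dz}{dt}=a(t)z+m(t)\nabla_zu_j(t,z),$$

where $a$ and $m=\theta/t'>0$ are continuous and independent of $j$. Choose such a $j$ for which $J_j$ lies in the range of $t$ and $1/M_j\le m\le M_j$. This contradicts Lemma 2.5. □

**Lemma 2.7.** *If $f_0:H\to\mathbb R$ has a Lipschitz gradient, then for every $\varepsilon>0$ there is an axial function $g$ with Lipschitz gradient such that $\|g-f_0\|_\omega\le\varepsilon$.*

*Proof.* We use the envelopes

$$h_K(x)=\inf_y\Big\{h(y)+\frac K2\|x-y\|^2\Big\},\qquad h^K=-(-h)_K,$$

and the following standard facts about Lasry–Lions regularization [3], [9].

- Both operations preserve order and commute with the addition of constants. Also $(h_{2K})_{2K}=h_K$.
- Let $\nabla\varphi$ be $\Lambda$-Lipschitz, with $2\Lambda\le K$. The function minimized in $\varphi_K(x)$ is $K/2$-strongly convex, and its minimizer $y(x)$ is $2$-Lipschitz in $x$. The functions $\varphi_K$ and $\varphi^K$ have $2\Lambda$-Lipschitz gradients, and $(\varphi_K)^K=(\varphi^K)_K=\varphi$.
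- If $h_K$ and $(h_K)^{2K}$ are locally bounded, then $(h_K)^{2K}$ has a $2K$-Lipschitz gradient.

Write $x\sim_N\tilde x$ if the two points have the same norm and the same projection onto $H_N$. Call a function $h$, not necessarily continuous, *$r$-symmetric* if for every $a\in H$ there is $N$ such that $h(x)=h(\tilde x)$ whenever $x,\tilde x\in U(a,r)$ and $x\sim_N\tilde x$. Every larger $N$ then works too.

*Claim.* Suppose that $\nabla\varphi$ is $K/2$-Lipschitz, $h$ is $r$-symmetric, and $|h-\varphi|\le Kr^2/128$. Then $h_K$ and $h^K$ are $r/8$-symmetric.

It suffices to treat $h_K$. Let $y(x)$ be the minimizer for $\varphi_K(x)$. By strong convexity, the infimum defining $h_K(x)$ may be restricted to $\|y-y(x)\|\le r/4$. Given $a$, put $b=y(a)$. Choose $N$ that works for $h$ on $U(b,r)$ and satisfies $\|Q_Nb\|\le r/4$.

Let $x\sim_N\tilde x$ in $U(a,r/8)$, and let $R$ be an orthogonal operator that fixes $H_N$ pointwise and sends $x$ to $\tilde x$. Every $y$ in the restricted infimum satisfies

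$$\|y-b\|<r/2,\qquad\|Ry-b\|\le\|y-b\|+2\|Q_Nb\|<r.$$

Hence $h(Ry)=h(y)$, while $\|\tilde x-Ry\|=\|x-y\|$. So $h_K(\tilde x)\le h_K(x)$. Exchanging $x$ and $\tilde x$ proves the claim.

Let $L>0$ be a Lipschitz constant of $\nabla f_0$. Put $K=10^5L$, $\varphi=(f_0)^{2K}$ and $\chi=(f_0)_{2K}$. Both functions have $2L$-Lipschitz gradients, and

$$\varphi_K=\chi,\qquad\chi^{2K}=f_0.$$

Fix $r>0$. Choose $c_i,w_i\in\bigcup_NH_N$ such that $(c_i)$ is dense in $H$ and $\|w_i-\nabla\varphi(c_i)\|\le Lr$. Define

$$h(x)=\varphi(c_i)+\langle w_i,x-c_i\rangle,$$

where $i$ is the least index with $\|x-c_i\|<2r$. Then $|h-\varphi|\le6Lr^2$. If $\|a-c_l\|<r$, only indices $i\le l$ are used on $U(a,r)$. Therefore $h$ is $r$-symmetric.

Set $g=(h_K)^{2K}$. Then $|h_K-\chi|\le6Lr^2$, $|g-f_0|\le6Lr^2$, and $\nabla g$ is $2K$-Lipschitz. Apply the claim first to $h,\varphi,K,r$ and then to $h_K,\chi,2K,r/8$. It shows that $g$ is $r/64$-symmetric. Locally, $Q_N\nabla g(x)$ is therefore a multiple of $Q_Nx$, so $g$ is axial.

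The gradient of $g-f_0$ is $(2K+L)$-Lipschitz. Taylor's formula with a step of length $r$ gives $\|\nabla(g-f_0)\|\le Cr$. Let $r\to0$ and apply Lemma 2.2(b) with $\omega_1(s)=s$. □

*Proof of Theorem 2.1.* Take $g$ from Lemma 2.7 with $\|g-f_0\|_\omega\le\varepsilon/2$. If $g$ is constant, let $f=g$. Otherwise apply Lemma 2.6 with $O=\{\nabla g\ne0\}$ and all $\varepsilon_i=\min\{1,\varepsilon/2\}$. The resulting $f$ satisfies $\|f-f_0\|_\omega\le\varepsilon$. Every trajectory lies in $H\setminus O$, where $\nabla f=0$ by (2.10). Hence every trajectory is constant. □

**Remark 2.8.** Condition (iii) cannot be weakened. Under (1.6), an $\omega$-continuous field on a Banach space has a unique local trajectory through every point; this is Osgood's theorem (see [13]). It also applies to $\nabla f_0+\nabla v$, because $Ls+C\omega(s)$ then satisfies (1.6).

In Hilbert space, Theorem 2.1 strengthens Shkarin's theorem [13] in two ways: the field is a gradient, and it can be placed arbitrarily close to any Lipschitz gradient field. Two ingredients are adapted from the earlier counterexamples [5]–[7], [13], [14]. One is the use of non-uniqueness to amplify small forces in ever new coordinates. The other is the summation of independent obstructions over a dense set of times.

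We now return to equation (1.1).

**Corollary 2.9.** *Assume* (i) *and* (iii) *of Theorem 2.1. Let $x_0\in H$ and $0<\varepsilon<1$. There is a $C^1$ operator $F:H\to H$, whose only zero is $0$, such that:*

(a) *$\|F-I\|_\omega\le\varepsilon$, and hence $\|F'(x)^*y\|\ge(1-\varepsilon)\|y\|$ for all $x,y$;*

(b) *$F'(x_0)=I$, and (1.5) holds on $H$ with $L_0=\varepsilon$;*

(c) *for every $a\in(0,1]$ and every starting point, the method $x_{n+1}=x_n-aF'(x_n)^*F(x_n)$ satisfies*

$$\|x_{n+1}\|\le\big(1-(1-\varepsilon)a\big)\|x_n\|;$$

(d) *the only trajectory of $x'=-F'(x)^*F(x)$ is $x\equiv0$.*

*Proof.* Apply Lemma 2.6 to $g=\frac12\|x\|^2$ and $O=H\setminus\{0,x_0\}$. Let $d_i\in(0,1]$ be at most the distance from the ball carrying $v_i$ to $\{0,x_0\}$. The maps $w_i(x)=2v_i(x)/\|x\|^2$ and $W_i(x)=w_i(x)x$, taken to be zero at $0$, belong to $C^{1,\omega}$. For $0<\delta\le\frac12$, choose $\varepsilon_i\in(0,\varepsilon]$ with

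$$\varepsilon_i(\|w_i\|_\omega+\|W_i\|_\omega)\le2^{-i}\delta d_i.$$

Put $w=\sum\varepsilon_iw_i$, $W=\sum\varepsilon_iW_i$ and

$$F(x)=\sqrt{1+w(x)}\;x=x+\frac{W(x)}{1+\sqrt{1+w(x)}}.$$

Then $F$ vanishes only at $0$, and $\|F-I\|_\omega\le C\delta$. Moreover,

$$\|F'(x)-I\|\le C\big(\|W(x)\|+\|W'(x)\|\big)\le C\delta\|x-x_0\|.$$

The constants do not depend on $\delta$, so (a) and (b) hold for small $\delta$.

The function $f=\frac12\|F\|^2$ equals $g+\sum\varepsilon_iv_i$. By (2.10), $\|\nabla f(x)-x\|\le\varepsilon\|x\|$. This proves (c) and shows that $0$ is the only critical point. By Lemma 2.6 every trajectory lies in $\{0,x_0\}$, which proves (d). □

**Corollary 2.10.** *Let $f$ be as in Theorem 2.1, let $\nabla f(x_0)\ne0$, and let $a_k\downarrow0$. Let $X_k$ be the piecewise linear curve with $X_k(na_k)=x_n$, where $x_{n+1}=x_n-a_k\nabla f(x_n)$. Then there is no $\tau>0$ such that $X_k(t)$ converges in norm for every $t\in[0,\tau]$. The same holds for any solutions of the implicit scheme $x_{n+1}=x_n-a_k\nabla f(x_{n+1})$.*

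*Proof.* The gradient is uniformly continuous and grows at most linearly. By the discrete Gronwall inequality, the curves $X_k$ have a common Lipschitz constant on $[0,\tau]$ for large $k$. A pointwise limit $X$ would therefore be a uniform limit and would satisfy

$$X(t)=x_0-\int_0^t\nabla f(X(s))\,ds.$$

It would be a nonconstant trajectory. □

In particular, no generalized minimizing movement in the sense of De Giorgi [1], taken in the norm topology, starts at a noncritical point of $f$.

We turn to the general method (1.3) in a Banach space.

**Theorem 2.11.** *Let $X$ be any infinite-dimensional Banach space. Let $e\in X$ and $\ell\in X^*$ satisfy $\ell(e)=1$, and let $\varepsilon>0$. There is a continuous map $A:X\to X$ with*

$$\|A(x)-e\|\le\varepsilon,\qquad \ell(A(x))=1\qquad(x\in X),$$

*such that (1.3) has no trajectory.*

*Proof.* **Step 1: coordinates.** Put $X_0=\ker\ell$. By the Josefson–Nissenzweig theorem [8], [10], the dual of every infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. Let $(g_k)$ be such a sequence in $X_0^*$. We construct a biorthogonal system $(e_n,e_n^*)$ in $X_0$ with $\|e_n\|\le3$ and $e_n^*\to0$ weak\*.

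Suppose that the pairs with $i<n$ have been chosen. For large $k$, the distance from $g_k$ to $\operatorname{span}\{e_i^*:i<n\}$ exceeds $\frac13$. Otherwise a subsequence of approximants would converge in norm to some $h$. Weak\* lower semicontinuity would give $\|h\|\le\frac13$, and then $1\le\frac23$.

That distance is the norm of $g_k$ on $\bigcap_{i<n}\ker e_i^*$. So this subspace contains $e_n$ with $\|e_n\|\le3$ and $g_k(e_n)=1$. Put

$$e_n^*=g_k-\sum_{i<n}g_k(e_i)e_i^*,$$

with $k\ge n$ chosen so large that $\|e_n^*-g_k\|\le1/n$. This completes the induction.

Reindex the system by triples $(q,j,n)$ with $q\in\mathbb Q$, $j\ge0$ and $n\ge1$. For $y\in X_0$, each *block* $(e^*_{q,j,n}(y))_{n\ge1}$ belongs to $c_0$.

**Step 2: the field.** For $j\ge1$ choose continuous functions $\alpha_{q,j}\ge0$, not identically zero and supported in $(2^{-j-1},2^{-j})$, with $3\sum_{q,j}\sup\alpha_{q,j}\le\varepsilon$. Put $\delta_{q,j}=\frac14\int\alpha_{q,j}$ and $\delta_{q,0}=1$.

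Call an entry of block $(q,j)$ *large* if its absolute value is at least $\delta_{q,j}$. The *rank* of a block is the index of its last large entry, or $0$ if there is none. Define

$$\nu_{q,j}(y)=1+\sum_nn\,\Big(\frac{2|e^*_{q,j,n}(y)|}{\delta_{q,j}}-1\Big)_+ .$$

The functionals are uniformly bounded and weak\* null, so this sum is locally finite. Thus $\nu_{q,j}$ is continuous, and it is at least one more than the rank of block $(q,j)$. Set

$$V(t,y)=\sum_{q\in\mathbb Q}\sum_{j\ge1}\alpha_{q,j}(|t-q|)\sum_{n\ge1}\big(1-|\nu_{q,j-1}(y)+\nu_{q,j+1}(y)-n|\big)_+\,e_{q,j,n}.$$

The innermost sum is a convex combination of at most two vectors. The series converges uniformly, so $V:\mathbb R\times X_0\to X_0$ is continuous and $\|V\|\le\varepsilon$. Define $A(te+y)=e+V(t,y)$.

**Step 3: there is no solution.** After reversing and translating time, a trajectory of (1.3) would give a solution of $y'=V(t,y)$ near some rational $q$. Consider only the blocks with this $q$, and omit $q$ from the indices.

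For large $j$, the solution is defined on $[q-2^{-j},q+2^{-j}]$. To the left of $q$, block $j$ changes only during *phase $j$*, the interval $[q-2^{-j},q-2^{-j-1}]$. Blocks $j-1$ and $j+1$ are constant during this phase. Consequently:

(∗) Phase $j$ increases one or two entries of block $j$, one of them by at least $2\delta_j$, and leaves the other entries unchanged. The indices of the increased entries exceed the current ranks of blocks $j-1$ and $j+1$.

Let $n_j$ be the rank of block $j$ before phase $j$. Call $j$ *good* if the indices increased in phase $j$ all exceed $n_j$. Nonnegative integers cannot decrease forever, so $n_{j+1}\ge n_j$ for some large $j$. This $j$ is good by (∗).

Suppose that $j$ is good. The increased entries initially lie in $(-\delta_j,\delta_j)$, and at least one of them becomes large. So after phase $j$ the last large entry of block $j$ is one of the increased entries, and it is positive. By (∗), its index exceeds $n_{j+1}$. Applying (∗) to phase $j+1$ shows that $j+1$ is good. By induction, for all large $j$, block $j$ of $y(q)$ has a last large entry, and that entry is positive.

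The equations for the blocks with this $q$ involve no other blocks. They are unchanged when $y(t)$ is replaced by $-y(2q-t)$, because the functions $\nu_j$ are even. The same argument therefore shows that, for all large $j$, the last large entry of block $j$ of $-y(q)$ is positive. This is a contradiction. □

**Remark 2.12.** Together with Peano's theorem, Theorem 2.11 shows that a Banach space is finite-dimensional if and only if every continuous autonomous equation in it has at least one trajectory. Hájek and Johanis [7] obtained a field without trajectories under the assumption that $X$ has an infinite-dimensional separable quotient. For general $X$ we obtain only continuity of $A$. We do not claim that a modulus violating (1.6) can be prescribed there.

## 3. Examples

The first example locates the threshold on a familiar scale. The other two concern a single scalar equation.

**Example 3.1.** For $p\ge1$, let $\omega_p(s)=s\log^p(1/s)$ on $(0,e^{-p}]$. Put $\omega_p(0)=0$ and continue $\omega_p$ as a constant beyond $e^{-p}$. This is a modulus, and it satisfies (1.6) exactly when $p=1$. So a function with $\omega_1$-continuous gradient has a gradient trajectory through every point, whereas Theorem 2.1 applies for every $p>1$. The perturbations obtained for $p=2$ have gradients that are Hölder continuous with every exponent less than $1$.

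**Example 3.2.** Apply Theorem 2.1 to $f_0(x)=\langle e,x\rangle$ with $\|e\|=1$ and $\varepsilon<1$, and call the resulting function $F$. Then

$$1-\varepsilon\le\|\nabla F(x)\|\le1+\varepsilon\qquad(x\in H).$$

There are no critical points, so the gradient flow of $F$ has no trajectory at all. Neither does the normalized flow $x'=-\nabla F/\|\nabla F\|$, which differs from it by a change of time. For the same reason, the continuous minimum-norm Newton method

$$x'=-F(x)\,\nabla F(x)/\|\nabla F(x)\|^2$$

cannot start at any point where $F(x)\ne0$.

Composing $F$ with an orthogonal projection gives such an example in every infinite-dimensional Hilbert space, separable or not. In these spaces, condition (1.6) is therefore necessary and sufficient for every function with $\omega$-continuous gradient to have a gradient trajectory.

**Example 3.3.** Let $X,e,\ell$ and $A$ be as in Theorem 2.11. Consider the linear equation $F(x)=\ell(x)=0$, and put $\widetilde A(x)=\ell(x)A(x)$. Then $\widetilde A$ is continuous, and

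$$F'(x)\widetilde A(x)=F(x),\qquad\|\widetilde A(x)\|\le(\|e\|+\varepsilon)\,|F(x)|.$$

Thus $\widetilde A$ satisfies Polyak's conditions, listed as (iii) and (iv) in [2, Theorem 2.1]. With $a=1$, the corresponding method (1.2) solves the equation in one step. Its continuous version $x'=-\widetilde A(x)$ has no trajectory through any point with $F(x)\ne0$, since a change of time would turn part of it into a trajectory of (1.3).
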